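\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Squeezed Light Doubles the Encoding Depth\\ of Time-Multiplexed Photonic Reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Photonic quantum reservoirs are driven with squeezed light, yet their features have the same polynomial structure under classical illumination. What squeezing contributes when optical energy is counted and the receiver is arbitrary has remained open.
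For passive networks with data-modulated gates, we answer this question in terms of the \emph{pair depth}, the largest number of data gates that the two photons of a pair can meet together.
(i)~\emph{Simulation}: laser light that meets at most $D$ data gates per path reproduces, after a fixed quantum operation, the full output state of any Gaussian reservoir of pair depth $D$. At equal squeezing, $E$ photons are replaced by $O(E(1+E))$ photons, whatever the number of modes or the window length. The quadratic growth is optimal.
(ii)~\emph{Separation}: for every $d$ there is a task on windows of length $L$ that a lossy two-mode-squeezed reservoir of depth $d$ solves with click detectors, a linear readout and, at fixed transmission, $O(1)$ photons. Classical light needs $\Omega(L^{1/4})$ photons in every network of depth below $2d$, under every measurement. At depth one it needs exactly $\Theta(L^{1/2})$.
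(iii)~\emph{Architecture}: sending one arm of each source to an unmodulated reference removes the gain in depth, while three-photon sources have an unbounded advantage over all Gaussian sources at depth one.
Up to polynomial changes in energy, the largest benefit of squeezing is therefore exactly a factor of two in encoding depth.
\end{abstract}

\section{Introduction}

A photonic reservoir writes a time series onto light in a fixed optical network and trains a readout on the measured output. Gaussian states suffice for universality~\cite{nokkala}, and time-division multiplexing (TDM) supplies many modes from a few delay loops~\cite{motes}. The role of the nonclassical source is less clear. Squeezing can improve performance under readout noise~\cite{garciabeni}. On the other hand, a pump-encoded reservoir and its classical-light twin generically have the same noiseless feature span, and their finite-shot ordering depends on the task~\cite{soh}.

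Zhang, Zhou, Jiang, Chen and Tang~\cite{zhang} recently expressed the finite-shot risk of a TDM reservoir through its optical paths, its receiver and a few task statistics. Their circuits use two-mode squeezed vacuum (TMSV), but they point out that their identities apply to classical light as well. They leave open the comparisons at equal optical energy and against receivers optimized over all measurements. These comparisons decide whether the quantum source is needed. A gain over one classical circuit with one detector does not, since another circuit or a joint measurement of all shots might remove it.

We carry out both comparisons for gate encoding, and allow the classical competitor to redesign the network. Our contributions are the following.
\begin{enumerate}
\item[(i)] \emph{Simulation.} Every Gaussian reservoir is reproduced by a classical-light reservoir whose depth is at most its pair depth, at an energy cost independent of the size of the network (Theorem~\ref{thm:pump}). One construction serves every task and every receiver.
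\item[(ii)] \emph{Separation.} No smaller depth suffices. A two-rail TDM circuit solves a spectral prediction task with a constant number of photons (Theorem~\ref{thm:tmsv}). With even one data gate fewer per path than this circuit's pair depth, classical light needs a power of the window length (Theorem~\ref{thm:floor}). At depth one we find the exact order, and a polynomial bound survives measurement feedback to the source.
\item[(iii)] \emph{Architecture.} The reference-arm template of~\cite{zhang} has at most a quadratic energy advantage over classical light of the same depth (Corollary~\ref{cor:ref}). Modulating both arms makes the advantage unbounded. Non-Gaussian sources give a further unbounded advantage (Corollary~\ref{cor:gauss}).
\end{enumerate}
The results are unconditional and concern population risk and photon number. They make no claim about the running time of a digital computer that is given the data.

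\paragraph{Related work.}
In single-phase estimation, fixed loss limits the gain from nonclassical probes to a constant factor~\cite{dkg}. Entangled light is known to improve optical pattern recognition~\cite{banchi}. Exponential sample advantages are known for random displacements~\cite{oh,cotler} and for phases redrawn in every shot with a constrained sum~\cite{prabhu}. The last work also notes that sequential sensing can replace entanglement in its task. Here the network is passive, the window stays fixed over all shots, and the classical competitor may measure those shots jointly.

Our task is a variant of Forrelation~\cite{aa,raztal}, composed with a parity as in Girish, Raz and Tal~\cite{grt}, whose entangled protocol is the model for our photon-pair circuit. The closest lower bound is that of Arunachalam and Girish~\cite{ag}: two unentangled parties must send $\Omega(L^{1/4})$ qubits to a referee to solve that problem. This corresponds to two channels at depth one without feedback, where we obtain the sharp photon number $\Theta(L^{1/2})$. Deeper networks mix all channels coherently and lie outside that communication model. Round hierarchies for quantum queries~\cite{gstw} also bind entangled probes, so they do not distinguish sources. We borrow the reduction to second-order Fourier coefficients from~\cite{raztal}, its Gaussian-interpolation form from~\cite{bs}, and the quantum $\chi^2$ bound from~\cite{temme}.

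That a photon pair behaves like one photon traversing both arms is Klyshko's advanced-wave picture~\cite{klyshko}, and two-particle dynamics has been emulated with classical light on a product lattice~\cite{schreiber}. The accuracy with which a quantized pump produces squeezed vacuum has been studied for single-mode squeezers~\cite{horoshko}. Theorem~\ref{thm:pump} turns these ideas into a simulation of the entire multi-pair state, with an error bound that does not depend on the number of modes.

Appendix~\ref{app} contains the complete proofs. Throughout, $C$ and $c$ are positive absolute constants whose values may change.

\section{Setting}

\subsection{Circuits and encoding depth}
We use the time-unrolled networks of~\cite{zhang}. A window supplies a drive $G=(G_{t,i})$, indexed by time step and channel. A network is a finite circuit of passive linear gates. An \emph{encoding site} is a gate whose matrix depends on one drive component, and all other gates are fixed. A component may feed any number of sites. Loss is a beam splitter with a vacuum environment mode. With those modes included, the network is a unitary matrix $U_G$ on $M$ modes. Repeated shots are parallel copies and count as part of one network.

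Let $d_i$ be the largest number of sites on a path from input mode $i$. The \emph{depth} $d$ is the maximum of $d_i$ over illuminated inputs. Fixed gates do not count.

Delete the gates that no light reaches. Label each remaining gate by the largest number of sites on an illuminated path up to and including it, and sort the gates by label. A coherent input $\alpha$ then has output amplitude
\begin{equation}\label{eq:layers}
\alpha(G)=F_d\,\Theta_d(G)\,F_{d-1}\cdots\Theta_1(G)\,F_0\,\alpha .
\end{equation}
The $F_l$ are fixed unitaries, and each $\Theta_l(G)$ consists of sites acting on disjoint modes.

\subsection{Sources}
Write $K(B)=\frac12\sum_{ij}B_{ij}a_i^\dagger a_j^\dagger$. A \emph{Gaussian source} is a squeezed vacuum
\[
\ket{\psi_B}=Z^{-1/2}e^{K(B)}\ket0,\qquad B=B^\top,\quad\|B\|<1,
\]
followed by a displacement $\beta$ with an arbitrary probability distribution. This includes every pure or mixed Gaussian state~\cite{weedbrook}. \emph{Classical light} is the case $B=0$, an arbitrary mixture of coherent states.

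Let $\lambda_i=\tanh r_i$ be the singular values of $B$, and let $u_i=\sinh^2r_i$. The \emph{energy}
\[
E=\sum_iu_i+\E\|\beta\|^2
\]
is the mean number of injected photons over all arms and shots. Put
\[
\gamma=\cosh^2 r_{\max}\;\frac{\sum_i\lambda_i^2}{\sum_iu_i},
\]
with $\gamma=1$ if $B=0$. Then $1\le\gamma\le\cosh^2r_{\max}\le1+E$. We have $\gamma=1$ at \emph{equal squeezing}, meaning that all nonzero $r_i$ coincide, as in the gate-encoded template of~\cite{zhang}.

The \emph{pair depth} is
\[
D=\max\bigl(\{d\}\cup\{d_i+d_j:B_{ij}\ne0\}\bigr).
\]
It counts the sites on the two legs of a source-compatible path pair. Always $d\le D\le2d$, and $D=d$ for classical light.

\subsection{Receivers and risk}
A task is a joint distribution of $G$ and a target $y\in[-1,1]$. A receiver is any measurement of the output, followed by any prediction rule $\hat y$. Its risk is $R=\E(y-\hat y)^2$.

\paragraph{Conditions.}
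(C1) The source and the receiver may depend on the task, but the realized window acts only through the sites.
(C2) The window is the same in all shots.
(C3) Ancillas, quantum memory and nonlinear operations inside the receiver are free.
(C4) Measurement results do not act back on the source or the network, except in Theorem~\ref{thm:floor}(c).
In all lower bounds the receiver is also given the environment modes.

\section{The bridge from squeezed to classical light}

\begin{theorem}[Simulation at the pair depth]\label{thm:pump}
Let a Gaussian reservoir have pair depth $D$, energy $E$ and output state $\rho_G$, and let $0<\varepsilon\le1$. There is a classical-light reservoir of depth at most $D$, built from copies of the same gates, with energy
\begin{equation}\label{eq:energy}
E'\le\frac{20\,\gamma\,E(1+E)}{\varepsilon^2},
\end{equation}
whose output $\rho'_G$ satisfies
\[
\tfrac12\|\mathcal C(\rho'_G)-\rho_G\|_1\le\varepsilon\qquad\text{for every }G,
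\]
for one drive-independent quantum channel $\mathcal C$.
\end{theorem}

\begin{proof}[Proof sketch]
The network sends $B$ to $B_G=U_GBU_G^\top$. This is also how the passive network $U_G\otimes U_G$ acts on a coherent amplitude with $M^2$ entries. We use that coherent state as a pump. Replacing the entries of $B_G$ in $e^{K(B_G)}$ by pump annihilation operators produces the desired state, but by a map that is not an isometry. After a photon-number cutoff, all the pump states are approximate singular vectors of this map with a common singular value. Its polar part therefore performs the conversion. See Appendix~\ref{app:pump}.
\end{proof}

Let $R^{\rm cl}_D(E)$ be the infimum of the risk over all classical-light reservoirs of depth at most $D$ and energy at most $E$. Define $R^{\rm G}_D(E)$ in the same way for Gaussian reservoirs of pair depth at most $D$. Clipping $\hat y$ to $[-1,1]$ bounds the loss by $4$, which gives the following.

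\begin{corollary}[Comparison over all receivers]\label{cor:risk}
For every task,
\[
R^{\rm cl}_D\bigl(20E(1+E)^2/\varepsilon^2\bigr)-4\varepsilon\ \le\ R^{\rm G}_D(E)\ \le\ R^{\rm cl}_D(E).
\]
\end{corollary}

\begin{corollary}[Reference arms]\label{cor:ref}
Suppose that the sources are equally squeezed TMSV pairs and that one arm of each pair meets no site. For every task and receiver, classical light of the same depth and energy at most $20E(1+E)/\varepsilon^2$ attains the same risk to within $4\varepsilon$.
\end{corollary}

Indeed $D=d$ and $\gamma=1$. The pump is then obtained by running the original network with one source port lit at a time. The simulation keeps all outputs of $U_G$, including those that the original circuit discards or loses.

\begin{remark}[The quadratic cost is optimal]
Take one TMSV with $u=E/2\ge1$ photons per arm. On one arm place the gate $e^{i\delta G}$, where $G=\pm1$ and $\sin\delta=1/u$. The two outputs have squared overlap $[1+4u(1+u)\sin^2\delta]^{-1}\le1/5$, so their trace distance exceeds $0.89$. By~\eqref{eq:layers}, a depth-$D$ network built from this gate has $\|\alpha(1)-\alpha(-1)\|\le2D\|\alpha\|/u$. With classical light of energy $E'$, its two outputs are thus at trace distance at most $2D\sqrt{E'}/u$. A simulation with $\varepsilon=1/4$ needs this to be at least $0.39$. Hence $E'\ge E^2/(110D^2)$.
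\end{remark}

\section{Depth-imposed limits}

We now show that the depth in Theorem~\ref{thm:pump} cannot be lowered by one, even if~\eqref{eq:energy} is replaced by an arbitrary function of $E$ and $\varepsilon$.

\subsection{A spectral task}\label{sec:task}
Let $L=2^n$ with $n$ odd, and label the time steps by $t\in\{0,1\}^n$. The drive has $k\ge2$ binary channels, $G_{t,i}=\pm1$. Their product and its Walsh transform are
\[
h_t=\prod_{i=1}^kG_{t,i},\qquad \hat h(s)=\frac1L\sum_t(-1)^{s\cdot t}h_t .
\]
Divide the frequencies into two bands by the sign
$w(s)=(-1)^{s_1s_2+\dots+s_{n-2}s_{n-1}+s_n}$. The difference between the powers in the two bands is
\begin{equation}\label{eq:Q}
Q=\sum_sw(s)\hat h(s)^2=\frac{h^\top Wh}{L},\qquad
W_{tt'}=\frac1L\sum_sw(s)(-1)^{s\cdot(t\oplus t')}.
\end{equation}
The matrix $W$ is symmetric with eigenvalues $\pm1$. The sum defining it factorizes, and gives $|W_{tt'}|=\sqrt{2/L}$ if $t_n\ne t'_n$ and $W_{tt'}=0$ otherwise.

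The task $\mathcal T_{k,L}$ is generated as follows.
\begin{enumerate}
\item Draw $y=\pm1$ uniformly, and then $\xi\sim\mathcal N(0,I+yW)$.
\item Given $\xi$, draw independent signs $h_t$ with means $\frac12\sin\xi_t$.
\item Given $h$, draw the rows $G_t\in\{\pm1\}^k$ independently and uniformly among those with product $h_t$.
\end{enumerate}
The constant predictor has risk $1$. By Lemma~\ref{lem:moments}, $y=\operatorname{sign}Q$ except with probability $O(1/L)$. The task thus asks which band of the product signal carries more power.

\subsection{A TDM reservoir with constant energy}
Choose $d_1+d_2=k$. At every step, inject a TMSV with $\sinh^2r=\mu/L$, one arm on each of two rails. A shot then contains $\mu$ pairs on average. The first rail passes $d_1$ phase modulators and the second passes $d_2$. Modulator $i$ multiplies time bin $t$ by $G_{t,i}$.

Each rail next passes $n$ loops of delays $1,2,\dots,L/2$, switched on a fixed schedule. Each loop interferes, on a balanced coupler, the bins whose labels differ in one given bit. Together they apply the Walsh transform. Both rails end in threshold detectors, and each has uniform overall transmission $\eta$, detection included. The features are the coincidence frequencies between bin $v$ of the first rail and bin $v'$ of the second, over $S$ shots. The depth is $\max(d_1,d_2)$, the pair depth is $k$, and $E=2\mu S$.

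\begin{theorem}[Constant-energy prediction]\label{thm:tmsv}
For $0<\mu\le1$, a linear readout with weights proportional to $w(v\oplus v')$ has risk
\[
R\le C\Bigl(\frac1L+\mu^2+\frac1{\eta^2E}\Bigr)
\]
on $\mathcal T_{k,L}$.
\end{theorem}

The key fact is that, for a single detected pair, $v\oplus v'$ is a sample from the power spectrum $\hat h^2$. Any fixed positive risk is therefore reached, for all large $L$, with $O(\eta^{-2})$ photons and shots.

\subsection{Risk floors for classical light}
A \emph{feedback protocol} runs for any finite number of rounds. In each round it uses its measurement record to choose a network and a coherent input. It adds the output to a quantum memory and applies an arbitrary measurement to that memory. Its energy is the largest total input energy along a record.

\begin{theorem}[Classical-light floors]\label{thm:floor}
On $\mathcal T_{k,L}$, the following hold for classical light of energy at most $E$, for networks of any size and for every receiver.
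\begin{enumerate}
\item[(a)] At depth at most $k-1$,
\[
R\ge1-\frac{Ck^2(1+E)}{L^{1/4}}.
\]
\item[(b)] At depth one,
\[
R\ge1-\frac{E}{\sqrt L}.
\]
Conversely, for $2k\le E\le kL$, a depth-one reservoir with homodyne detection attains $R\le C_kL/E^2$, where $C_k$ depends only on $k$.
\item[(c)] For feedback protocols whose networks have depth one,
\[
R\ge1-\frac{CE^2\log^8L}{\sqrt L}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The label acts through correlations of size $L^{-1/2}$ between pairs $h_t,h_{t'}$. It suffices to bound the receiver's total sensitivity to such pairs. At depth below $k$, the amplitude $\alpha(G)$ has degree below $k$, so it is orthogonal to the parity of a row. The dependence of a coherent state on $h_t$ therefore begins at second order in the change of amplitude. These squared changes sum to $O(k^2E)$, independently of $L$. See Appendices~\ref{app:reduce}--\ref{app:feedback}.
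\end{proof}

Theorem~\ref{thm:pump} transfers the floor to nonclassical light.

\begin{corollary}[Gaussian floor and non-Gaussian advantage]\label{cor:gauss}
A Gaussian reservoir of pair depth at most $k-1$ with $R\le1/2$ on $\mathcal T_{k,L}$ must satisfy
\[
\gamma(1+E)^2\ge cL^{1/4}/k^2 .
\]
In particular, on $\mathcal T_{3,L}$ every depth-one Gaussian reservoir needs $E=\Omega(L^{1/12})$. A depth-one reservoir with three-photon sources needs only $O(\eta^{-3})$ photons.
\end{corollary}

\begin{table}[h]
\centering\small
\caption{Energy needed for risk at most $1/2$ on $\mathcal T_{2d,L}$, for fixed $d$ and large $L$.}
\begin{tabular}{@{}llll@{}}
\toprule
Light & Depth & Energy & Source\\ \midrule
TMSV, both arms modulated & $d$ & $O(\eta^{-2})$ & Theorem~\ref{thm:tmsv}\\
classical & $2d$ & $O(1)$ & Theorems~\ref{thm:pump} and~\ref{thm:tmsv}\\
classical & $\le2d-1$ & $\Omega(L^{1/4})$ & Theorem~\ref{thm:floor}(a)\\
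classical & $1$ & $\Theta(L^{1/2})$ & Theorem~\ref{thm:floor}(b)\\
classical, with feedback & $1$ & $\Omega(L^{1/4}/\log^4L)$ & Theorem~\ref{thm:floor}(c)\\
equally squeezed TMSV, reference arm & $\le2d-1$ & $\Omega(L^{1/8})$ & Corollary~\ref{cor:gauss}\\ \bottomrule
\end{tabular}
\end{table}

\section{Discussion and outlook}

The pair depth can be read from the path graph and the source pairing, without evaluating any amplitude. It identifies the depth at which classical light is guaranteed to catch up. It also gives a design rule: at fixed depth, a TMSV reservoir can have an energy advantage beyond every polynomial only if the data modulate both arms. Two modulators already suffice, with $O(1)$ photons against $\Theta(\sqrt L)$.

\subsection{Quantum--classical boundary}
The separation persists at every fixed $\eta>0$, even against a lossless competitor. If instead each loop has transmission $\eta_0$, the TMSV cost grows as $L^{2\log_2(1/\eta_0)}$. This remains $o(\sqrt L)$ for $\eta_0>2^{-1/4}$. Dark counts and phase errors are not modeled.

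The task was constructed to separate the sources, and we make no claim that standard forecasting datasets share its structure. In the other direction, Theorem~\ref{thm:pump} compares information at a given energy. It uses $M^2$ pump modes and a nonlinear receiver, so a squeezed source may be far easier to build than its classical substitute.

\subsection{Outlook}
\paragraph{Open questions.}
For depths between $2$ and $k-1$, the classical energy on $\mathcal T_{k,L}$ lies between $L^{1/4}$ and $L^{1/2}$, and we have not determined the exponent. The feedback bound is proved only at depth one. We also do not know whether the factor $\gamma$ in~\eqref{eq:energy} is needed for very unequal squeezing, or what replaces the pair depth when the data set the squeezing strength.

\appendix
\section{Proofs}\label{app}

\subsection{Simulation at the pair depth}\label{app:pump}
We prove Theorem~\ref{thm:pump}. Assume $B\ne0$, since otherwise the source is already classical. Put
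\[
E_s=\sum_iu_i,\qquad N=\lceil10E/\varepsilon^2\rceil,\qquad
g^2=\frac1{2N\cosh^2r_{\max}},\qquad q=\frac{E_s}{2N}\le\frac{\varepsilon^2}{20}.
\]
Without displacement, the output on all $M$ modes is $\psi=\psi_{B_G}$, where $B_G=U_GBU_G^\top$. The singular values of $B_G$, and hence $Z$, do not depend on $G$.

\paragraph{The pump.}
Take modes $b_{ij}$, one for each ordered pair, with coherent input amplitudes $B_{ij}/g$. Apply a copy of the network to the first index for each value of the second, and then to the second index for each value of the first. The output is the coherent state $\phi=\ket{B_G/g}$. A path from $(i,j)$ is a path from $i$ followed by a path from $j$, so the depth is at most $D$. The energy is
\begin{equation}\label{eq:pumpenergy}
g^{-2}\sum_i\lambda_i^2=2N\gamma E_s\le20\gamma E_s(1+E)/\varepsilon^2 .
\end{equation}

\paragraph{The conversion.}
Let $K(b)=\frac12\sum_{ij}b_{ij}a_i^\dagger a_j^\dagger$. Define a map from the pump space to the joint pump and signal space by
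\[
A=\sum_{l=0}^N\frac{g^l}{l!}K(b)^l\ket0_a .
\]
Let $\ell$ be the number of signal pairs, and let $\Pi$ project onto $\ell\le N$. Coherent states are eigenvectors of the $b_{ij}$, so
\[
A\phi=\sqrt Z\,\phi\otimes\Pi\psi .
\]
The operator $A^\dagger A$ preserves each finite-dimensional sector of fixed pump photon number, and $A^\dagger A\ge I$ because of the term $l=0$. Thus $V=A(A^\dagger A)^{-1/2}$ is an isometry, independent of $G$. Since $A^\dagger A$ is a polynomial in the mode operators, $\phi$ lies in its domain.

In the state $\psi$ we have $\E\ell=E_s/2$, so $p:=\Pr(\ell>N)\le q$. Using $|1-\sqrt x|\le|1-x|$ for $x\ge0$,
\begin{equation}\label{eq:polar}
\|V\phi-\phi\otimes\psi\|\le\|(I-A^\dagger A/Z)\phi\|+\sqrt q .
\end{equation}

To evaluate the first term, displace the pump back to the vacuum. This replaces $gK(b)^\dagger$ by the sum of the commuting operators $gK(b)^\dagger$ and $K(B_G)^\dagger$. On $\Pi\psi$, the sum defining $A^\dagger$ can be extended to the full exponential. As $\bra0e^{K(B_G)^\dagger}=\sqrt Z\bra\psi$, the vector $A^\dagger A\phi/Z$ becomes
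\[
\sum_{j=0}^N\frac{g^j}{j!}\bra\psi K(b)^{\dagger j}\,\Pi\ket\psi\;\ket0_b .
\]
Term $j$ has $j$ pump photons, so the terms are orthogonal. Term $0$ is $(1-p)\ket0_b$. Define the symmetric tensors
$\tau^{(j)}_{i_1\dots i_{2j}}=\bra\psi a_{i_1}\cdots a_{i_{2j}}\Pi\ket\psi$. Then
\begin{equation}\label{eq:variance}
\|(I-A^\dagger A/Z)\phi\|^2=p^2+\sum_{j=1}^N\frac{g^{2j}}{4^jj!}\|\tau^{(j)}\|^2 ,
\end{equation}
where the tensor norm is Euclidean.

\paragraph{A mode-independent bound.}
The norm of $\tau^{(j)}$ is invariant under a unitary change of modes. By the Takagi factorization we may take $B_G=\operatorname{diag}(\lambda_i)$, and modes with $\lambda_i=0$ may be omitted. The pair counts $\ell_i$ are then independent, with generating functions $[(1-\lambda_i^2)/(1-\lambda_i^2z)]^{1/2}$.

Write $(x)_j$ for the falling factorial. For a multi-index $\kappa$ with $|\kappa|=j$, put
$m_\kappa=\E\bigl[\mathbf 1_{\ell\le N}\prod_i(\ell_i)_{\kappa_i}\bigr]$. We need two estimates:
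\begin{equation}\label{eq:two}
m_\kappa\le\prod_i\frac{(2\kappa_i)!}{4^{\kappa_i}\kappa_i!}\,u_i^{\kappa_i},
\qquad
\sum_{|\kappa|=j}\frac{j!}{\prod_i\kappa_i!}\,m_\kappa=\E\bigl[\mathbf 1_{\ell\le N}(\ell)_j\bigr]\le qN^j .
\end{equation}
The first follows by dropping the indicator and differentiating the generating functions. The second uses Vandermonde's identity and $(\ell)_j\le\ell N^{j-1}$ for $\ell\le N$.

An entry of $\tau^{(j)}$ vanishes unless each mode $i$ occurs an even number $2\kappa_i$ of times. There are $(2j)!/\prod_i(2\kappa_i)!$ entries for each $\kappa$. Since
$a^{\dagger2\kappa}e^{\lambda a^{\dagger2}/2}\ket0=(2\partial_\lambda)^\kappa e^{\lambda a^{\dagger2}/2}\ket0$,
each of them equals $m_\kappa\prod_i(2/\lambda_i)^{\kappa_i}$. Apply the first estimate in~\eqref{eq:two} to one factor of $m_\kappa^2$, and then the second to the remaining sum. With $u_i/\lambda_i^2=\cosh^2r_i$, this gives
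\[
\|\tau^{(j)}\|^2
\le(2j)!\sum_{|\kappa|=j}m_\kappa\prod_i\frac{\cosh^{2\kappa_i}r_i}{\kappa_i!}
\le\frac{(2j)!}{j!}\,q\,(N\cosh^2r_{\max})^j .
\]
Term $j$ of~\eqref{eq:variance} is therefore at most $4^{-j}\binom{2j}{j}2^{-j}q\le2^{-j-1}q$. The whole expression is at most $3q/2$. By~\eqref{eq:polar},
\[
\|V\phi-\phi\otimes\psi\|\le(1+\sqrt{3/2})\sqrt q\le\varepsilon/2 .
\]
Discarding the pump leaves a state within trace distance $\varepsilon/2$ of $\psi$.

\paragraph{Displacements.}
Put $\vartheta=\varepsilon^2/[8(1+E)]$. Draw $\beta$ and send the amplitude $\beta/\sqrt\vartheta$ through one more copy of the network. Mix its output with the converted state on beam splitters of reflectivity $\vartheta$~\cite{paris}. This applies loss $\vartheta$ followed by the required displacement $U_G\beta$.

The loss channel has the Kraus operator $(1-\vartheta)^{\hat n/2}$, where $\hat n$ is the total photon number. By Jensen's inequality, its output on $\psi$ has overlap at least $(1-\vartheta)^{E_s}\ge1-2\vartheta E$ with $\ket\psi\bra\psi$. It therefore changes $\psi$ by at most $\sqrt{2\vartheta E}\le\varepsilon/2$ in trace distance. The added energy is $8(1+E)\E\|\beta\|^2/\varepsilon^2$, which together with~\eqref{eq:pumpenergy} gives~\eqref{eq:energy}. Averaging over $\beta$ and discarding the unretained modes cannot increase the error.\qed

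\subsection{Task moments and achievable risks}\label{app:upper}

\begin{lemma}\label{lem:moments}
Let $W_J$ be the restriction of $W$ to a set $J$ of steps, and let $0<\theta\le1$. Given $\xi$, let $x_t$, $t\in J$, be independent signs with means $\theta\sin\xi_t$. Then
\[
\E[x^\top W_Jx\mid y]=yb_J,\qquad b_J\ge\theta^2e^{-1}\|W_J\|_F^2,\qquad
\operatorname{Var}(x^\top W_Jx\mid y)\le26\|W_J\|_F^2 .
\]
\end{lemma}
\begin{proof}
For $t\ne t'$ we have $\E[\sin\xi_t\sin\xi_{t'}\mid y]=e^{-1}\sinh(yW_{tt'})$. The claim on the mean follows from $z\sinh z\ge z^2$.

Put $m=\theta\sin\xi$. Since $W_J$ has zero diagonal, the conditional mean given $\xi$ is $m^\top W_Jm$, and the conditional variance is at most $4\|W_Jm\|^2+2\|W_J\|_F^2$. The covariance of $\xi$ is at most $2I$, so the Gaussian Poincar\'e inequality reads $\operatorname{Var}f\le2\E\|\nabla f\|^2$. It gives $\operatorname{Var}(m^\top W_Jm)\le8\E\|W_Jm\|^2$. Applied to each centered coordinate of $W_Jm$, it gives $\E\|W_Jm\|^2\le2\|W_J\|_F^2$. The law of total variance completes the proof.
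\end{proof}

Taking all steps and $\theta=1/2$, we obtain a number $b\ge1/(4e)$ with
\begin{equation}\label{eq:Qconc}
\E(Q-yb)^2\le26/L .
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:tmsv}.}
In one shot let $X=\sum_{v,v'}w(v\oplus v')\,\mathbf 1[v\text{ and }v'\text{ click}]$. Click statistics do not depend on coherences between different total pair numbers $\ell$, so we may condition on $\ell$. This number is negative binomial, with
\[
p_1:=\Pr(\ell=1)=\mu(1+\mu/L)^{-L-1}\ge\mu e^{-2},\qquad \E(\ell)_j\le j!\,\mu^j .
\]
Hence $\E[\ell^2\mathbf 1_{\ell\ge2}]\le4\mu^2$ and $\E\ell^4\le75\mu$.

For $\ell=1$, the state after the modulators is $L^{-1/2}\sum_th_t\ket{t,t}$. The two Walsh transforms give amplitude $L^{-1/2}\hat h(v\oplus v')$ at $(v,v')$. Thus $\E[X\mid G,\ell=1]=\eta^2Q$.

For any $\ell$, the numbers $n_1,n_2$ of surviving photons on the two rails are independent binomial variables with parameters $(\ell,\eta)$, and $|X|\le n_1n_2$. Their moments obey $\E n_i=\eta\ell$ and $\E n_i^2\le\eta\ell^2$. Consequently
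\[
\bigl|\E[X\mid G]-\eta^2p_1Q\bigr|\le4\eta^2\mu^2,\qquad \E[X^2\mid G]\le75\eta^2\mu .
\]
Let $\hat y$ be the shot average of $X$ divided by $\eta^2p_1b$. Separating bias and variance and using~\eqref{eq:Qconc},
\[
R\le\frac{52}{b^2L}+\frac{32\mu^4}{b^2p_1^2}+\frac{75\mu}{S\eta^2b^2p_1^2}.
\]
Since $E=2\mu S$, this is the stated bound.\qed

\paragraph{The upper bound in Theorem~\ref{thm:floor}(b).}
Let $j=\lfloor E/2k\rfloor$, and let $J$ contain $j$ steps with $t_n=0$ and $j$ with $t_n=1$. Then $\|W_J\|_F^2=4j^2/L$. For each $t\in J$ and each channel $i$, prepare $\ket{G_{t,i}}$ from a unit-amplitude pulse and one phase gate. The sign of its homodyne outcome is $G_{t,i}$ times an independent sign of mean $\theta_0=\operatorname{erf}\sqrt2$. The products $x_t$ of the $k$ measured signs satisfy Lemma~\ref{lem:moments} with $\theta=\theta_0^k/2$. The predictor $x^\top W_Jx/b_J$ has risk at most $26e^2\theta^{-4}L/(4j^2)\le C_kL/E^2$.\qed

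\paragraph{Proof of Corollary~\ref{cor:gauss}.}
Theorem~\ref{thm:pump} with $\varepsilon=1/16$ gives a classical reservoir of depth at most $k-1$, energy at most $C\gamma(1+E)^2$ and risk at most $3/4$. Theorem~\ref{thm:floor}(a) yields the inequality. A depth-one Gaussian reservoir has pair depth at most two and $\gamma\le1+E$, which gives the bound for $k=3$.

For the non-Gaussian reservoir, inject $L^{-1/2}\sum_t\ket{t,t,t}$ on three rails, each with one modulator and a Walsh transform. All three photons are detected with probability $\eta^3$, and then $v\oplus v'\oplus v''$ has law $\hat h^2$. Let $X=w(v\oplus v'\oplus v'')$ in that case and $X=0$ otherwise. Given $G$, it has mean $\eta^3Q$ and second moment $\eta^3$. By~\eqref{eq:Qconc}, its rescaled average over $S$ shots has risk at most $C[1/L+1/(\eta^3S)]$.\qed

\subsection{Reduction to second derivatives}\label{app:reduce}
Let $o$ be the receiver's outcome, and put $\mathcal A=\E\bigl|\E[y\mid o]\bigr|$. Every predictor has
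\begin{equation}\label{eq:riskadv}
R\ge1-\E\bigl(\E[y\mid o]^2\bigr)\ge1-\mathcal A .
\end{equation}
Let $p(G)\in[-1,1]$ be the mean of $\operatorname{sign}\E[y\mid o]$ when the drive is $G$, so that $\mathcal A=\E[y\,p(G)]$. Extend $F(h)=\E[p(G)\mid h]$ multilinearly to $[-1,1]^L$, and set
\[
\Lambda=\sup_{m\in[-1/2,1/2]^L}\ \sum_{t<t'}|\partial_t\partial_{t'}F(m)| .
\]
Let $f(s)=\E F(\frac12\sin\xi)$ for $\xi\sim\mathcal N(0,I+sW)$. Then $\mathcal A=\frac12[f(1)-f(-1)]$. Since $W$ has zero diagonal, Gaussian integration by parts gives, for $|s|<1$,
\[
f'(s)=\frac14\sum_{t<t'}W_{tt'}\,\E\bigl[\cos\xi_t\cos\xi_{t'}\,(\partial_t\partial_{t'}F)(\tfrac12\sin\xi)\bigr].
\]
With $|W_{tt'}|\le\sqrt{2/L}$ we conclude that
\begin{equation}\label{eq:adv}
\mathcal A\le\frac{\Lambda}{\sqrt{8L}} .
\end{equation}
By multilinearity and convexity, a bound on $\sum_{t<t'}|\partial_t\partial_{t'}F(h)|$ for all $h\in\{\pm1\}^L$ also bounds $\Lambda$.

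For parts (a) and (b), reveal the random input amplitude to the receiver, which cannot decrease $\mathcal A$. It then suffices to treat one coherent input of energy $\nu=\|\alpha\|^2$. The bounds on $\mathcal A$ obtained below are affine in $\nu$, so averaging replaces $\nu$ by $E$.

\subsection{Depth below $k$}
We prove Theorem~\ref{thm:floor}(a). By~\eqref{eq:layers}, $\alpha(G)$ is a polynomial of degree at most $k-1$ on the binary cube, with $\|\alpha(G)\|^2=\nu$. Also $p(G)=P(\alpha(G))$, where $P(z)=\bra zO\ket z$ for an observable with $\|O\|\le1$.

The real derivatives of $P$ satisfy
\begin{equation}\label{eq:smooth}
|P^{(j)}(z)[v_1,\dots,v_j]|\le C\|v_1\|\cdots\|v_j\|,\qquad j\le4,
\end{equation}
uniformly in $z$ and in the number of modes. To see this, absorb the displacement by $z$ into $O$. Then differentiate $\ket v=e^{-\|v\|^2/2}\sum_lv^{\otimes l}/\sqrt{l!}$ at $v=0$ and apply the product rule.

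\paragraph{Cancellation of first orders.}
Fix $G$. Let $\sigma_t\in\{\pm1\}^k$ be independent uniform patterns, with products $\chi_t$. Let $G^t$ be $G$ with row $t$ multiplied entrywise by $\sigma_t$, and define $G^{tt'}$ in the same way for two rows. The modified rows are uniform, so
\begin{equation}\label{eq:resample}
\partial_t\partial_{t'}F(h)=h_th_{t'}\,\E\bigl[\chi_t\chi_{t'}P(\alpha(G^{tt'}))\bigm|h\bigr].
\end{equation}
Define
\[
v_t=\alpha(G^t)-\alpha(G),\qquad
v_{tt'}=\alpha(G^{tt'})-\alpha(G^t)-\alpha(G^{t'})+\alpha(G),
\]
\[
\Phi(s,s')=\E_\sigma\bigl[\chi_t\chi_{t'}P(\alpha(G)+sv_t+s'v_{t'}+ss'v_{tt'})\bigr].
\]
As functions of $\sigma_t$, both $v_t$ and $v_{tt'}$ have degree below $k$, so they are orthogonal to $\chi_t$. At $s=0$ the argument of $P$ does not depend on $\sigma_t$. Hence $\Phi$ and $\partial_s\Phi$ vanish at $s=0$. The same holds for $s'$, and Taylor's formula gives
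\[
\Phi(1,1)=\int_0^1\!\!\int_0^1(1-s)(1-s')\,\partial_s^2\partial_{s'}^2\Phi\;ds\,ds' .
\]
With $x=v_t+s'v_{tt'}$ and $x'=v_{t'}+sv_{tt'}$, the derivative of $P$ that occurs here is
\[
P^{(4)}[x,x,x',x']+4P^{(3)}[x,x',v_{tt'}]+2P^{(2)}[v_{tt'},v_{tt'}].
\]
By~\eqref{eq:smooth}, its modulus is at most $C(\|x\|^2\|x'\|^2+\|v_{tt'}\|^2)$. Since $\|v_t\|^2\le4\nu$ and $\|v_{tt'}\|^2\le16\nu$,
\begin{equation}\label{eq:local}
|\Phi(1,1)|\le C\,\E_\sigma\bigl[\|v_t\|^2\|v_{t'}\|^2+(1+\nu)\|v_{tt'}\|^2\bigr].
\end{equation}

\paragraph{Summation over time steps.}
We use a vector-valued form of the degree bound on sensitivity~\cite{ns}. Fix all the patterns $\sigma_t$. For $z\in\{\pm1\}^L$, let $\zeta(z)$ be the output amplitude when the rows with $z_t=-1$ are modified. The multilinear extension of $\zeta$ has degree at most $k-1$, and
\[
v_t=-2\partial_t\zeta(\mathbf 1),\qquad v_{tt'}=4\partial_t\partial_{t'}\zeta(\mathbf 1).
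\]
Bessel's inequality for independent signs of mean $x\in(-1,1)$ gives
\[
(1-x^2)\sum_t\|\partial_t\zeta(x\mathbf 1)\|^2\le\nu,\qquad
(1-x^2)^2\sum_{t<t'}\|\partial_t\partial_{t'}\zeta(x\mathbf 1)\|^2\le\nu .
\]
Recall two inequalities for a real polynomial $f$ on $[-1,1]$~\cite{be}. Schur's inequality states $\max|f|\le k\max\sqrt{1-x^2}\,|f(x)|$ if $\deg f\le k-1$. Markov's states $\max|f'|\le k^2\max|f|$ if $\deg f\le k$. Both extend to vector-valued polynomials by taking real inner products with unit vectors.

Apply the first to $(\partial_t\zeta(x\mathbf 1))_t$. Apply the second to $(1-x^2)(\partial_t\partial_{t'}\zeta(x\mathbf 1))_{t<t'}$, and evaluate the derivative at $x=1$. The results are
\[
\sum_t\|v_t\|^2\le4k^2\nu,\qquad\sum_{t<t'}\|v_{tt'}\|^2\le4k^4\nu .
\]
Together with~\eqref{eq:resample} and~\eqref{eq:local}, they give $\Lambda\le Ck^4(1+\nu)^2$. Since $\mathcal A\le1$, \eqref{eq:adv} implies
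$\mathcal A\le\sqrt{\mathcal A}\le Ck^2(1+\nu)L^{-1/4}$. Averaging over $\nu$ and using~\eqref{eq:riskadv} completes the proof.\qed

\subsection{Depth one}
We prove the lower bound in Theorem~\ref{thm:floor}(b). Undo $F_1$ in~\eqref{eq:layers} and group the modes by the drive component that acts on them. The group of $(t,i)$ has amplitude $x_{t,i}+G_{t,i}x'_{t,i}$ for fixed vectors $x_{t,i},x'_{t,i}$. A fixed displacement and rotation therefore reduce the output to
\begin{equation}\label{eq:product}
\bigotimes_{t,i}\ket{\sqrt{\nu_{t,i}}\,G_{t,i}},\qquad\nu_{t,i}=\|x'_{t,i}\|^2,\qquad\sum_{t,i}\nu_{t,i}\le\nu .
\end{equation}
Write the density matrix of factor $(t,i)$ as $\omega_{t,i}+G_{t,i}\delta_{t,i}$. Then $\tr\delta_{t,i}=0$ and
\[
\|\delta_{t,i}\|_1=(1-e^{-4\nu_{t,i}})^{1/2}\le\min(1,2\sqrt{\nu_{t,i}}).
\]
Given $h$, the state is $\bigotimes_t(\omega_t+h_t\Delta_t)$, with $\omega_t=\bigotimes_i\omega_{t,i}$ and $\Delta_t=\bigotimes_i\delta_{t,i}$. Because $k\ge2$, we have $\|\Delta_t\|_1\le2(\nu_{t,1}+\nu_{t,2})$.

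Fix $m\in[-1/2,1/2]^L$ and put $\rho_t=\omega_t+m_t\Delta_t$. Both $\rho_t\pm\Delta_t/2$ are states. Thus $\Delta_t$ is supported on the support of $\rho_t$, where $\|\rho_t^{-1/2}\Delta_t\rho_t^{-1/2}\|\le2$. It follows that
\[
c_t:=\tr\bigl(\Delta_t\rho_t^{-1/2}\Delta_t\rho_t^{-1/2}\bigr)\le2\|\Delta_t\|_1,\qquad\sum_tc_t\le4\nu .
\]
For a suitable choice of signs,
\[
\sum_{t<t'}|\partial_t\partial_{t'}F(m)|=\tr(OY),\qquad
Y=\sum_{t<t'}\pm\,\Delta_t\otimes\Delta_{t'}\otimes\bigotimes_{s\ne t,t'}\rho_s .
\]
Let $\rho=\bigotimes_t\rho_t$. H\"older's inequality gives $\|Y\|_1\le\|\rho^{-1/4}Y\rho^{-1/4}\|_2$. Since $\tr\Delta_t=0$, the summands of $\rho^{-1/4}Y\rho^{-1/4}$ are orthogonal in the Hilbert--Schmidt inner product. Hence
\[
\|Y\|_1^2\le\sum_{t<t'}c_tc_{t'}\le8\nu^2 .
\]
So $\Lambda\le\sqrt8\,\nu$, and~\eqref{eq:adv} gives $\mathcal A\le\nu/\sqrt L$.\qed

\subsection{Feedback}\label{app:feedback}
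We prove Theorem~\ref{thm:floor}(c). Sums over records become integrals when outcomes are continuous.

\paragraph{Packets.}
Each round can be simulated from pulses of the form~\eqref{eq:product}. For each step $t$ and level $j=0,\dots,n$, prepare in advance the packet
\[
\bigotimes_i\ket{\sqrt{\epsilon_j}\,G_{t,i}},\qquad\epsilon_j=2^jE/L .
\]
Open every packet of level $0$ at the start. For $j\ge1$, open packet $(t,j)$ just before the round in which the cumulative energy $\nu_t$ requested for row $t$ first exceeds $\epsilon_{j-1}$. Packets are opened one at a time, in increasing level within a row. Beam splitters merge the opened packets and split off the requested pulses. Enough light is always available, because $\nu_t$ is at most the largest opened $\epsilon_j$. Along every record,
\begin{equation}\label{eq:budget}
\sum_{(t,j)\text{ opened}}\epsilon_j\le\sum_t(\epsilon_0+4\nu_t)\le5E .
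\end{equation}

This simulation is defined for arbitrary states of the packets. A complete record $o$ has a positive measurement operator $\Pi_o$ that acts only on the packets opened along $o$. For a product $\varphi$ of unit vectors, let $\varphi_o$ be its restriction to those packets. Then $\Pr_\varphi(o)=\bra{\varphi_o}\Pi_o\ket{\varphi_o}$ is a probability distribution, and $p(G)=\sum_o\pm\Pr_{\varphi(G)}(o)$ with fixed signs.

Given $h$, the bits of channels $3,\dots,k$ are uniform and independent. Hence $\partial_t\partial_{t'}F(h)$ is a signed average, over $G$ given $h$, of the mixed derivative of $p$ in the four bits $(t,1),(t,2),(t',1),(t',2)$. It suffices to fix $G$ and bound the sum over $t<t'$ of the moduli of the corresponding fourth differences.

\paragraph{Expansion of a difference.}
For one bit, let $\varphi$ and $\varphi'$ be the product vectors of its packets before and after the bit is flipped. On the opened packets, telescoping gives
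\[
\delta:=\varphi'-\varphi=\sum_{j\text{ opened}}\theta_j\varphi^{[j]},\qquad0\le\theta_j\le2\min(1,\sqrt{\epsilon_j}).
\]
The unit product vector $\varphi^{[j]}$ is unchanged below level $j$, equals the normalized difference at level $j$, and is flipped above it. Call it an \emph{insertion} at level $j$.

For each of the four bits, expand
\[
\ket{\varphi'}\bra{\varphi'}-\ket\varphi\bra\varphi=\ket\delta\bra\varphi+\ket\varphi\bra\delta+\ket\delta\bra\delta .
\]
This writes the fourth difference as a sum over at most $3^4(n+1)^8$ patterns of insertions in the ket and the bra. A record contributes to a pattern only if it opens all the packets at which insertions occur.

Fix a pattern. Row $t$ carries at least two insertions. Assign one to the ket and a different one to the bra, in such a way that each side is unchanged in row $t$ below its assigned level. This is always possible: a side with insertions takes its lowest one, and a side without any takes a remaining one. Do the same for row $t'$.

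For a side $X\in\{\text{ket},\text{bra}\}$, let $j_X,l_X$ be its assigned levels, and let $\Pr_{X,t,t'}$ be the law of the record on its product vector. Bound each unassigned $\theta$ by $2$. The Cauchy--Schwarz inequality, first for $\Pi_o$ and then over $(t,t',o)$, bounds the total contribution of the pattern by $2^8(\Sigma_{\rm ket}\Sigma_{\rm bra})^{1/2}$, where
\[
\Sigma_X=\sum_{t\ne t'}\epsilon_{j_X}\epsilon_{l_X}\Pr\nolimits_{X,t,t'}\bigl[(t,j_X)\text{ and }(t',l_X)\text{ are opened}\bigr].
\]

\paragraph{Summation.}
Consider the part of the event in which $(t,j_X)$ is opened first. It is decided before any altered packet of row $t'$ is read. Its probability is therefore unchanged if row $t'$ is restored. The resulting law does not depend on $t'$, and by~\eqref{eq:budget} the sum over $t'$ is at most
\[
5E\,\epsilon_{j_X}\Pr[(t,j_X)\text{ is opened}].
\]
This last event is decided before any altered packet of row $t$ is read, so row $t$ can be restored as well. Summing over $t$ with~\eqref{eq:budget} gives $25E^2$. The opposite order gives the same bound, so $\Sigma_X\le50E^2$.

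Summing over patterns yields $\Lambda\le CE^2(n+1)^8$. Equations~\eqref{eq:adv} and~\eqref{eq:riskadv} complete the proof.\qed

\end{document}
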